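# Deciding read-once identities of two-way polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clemente showed that equivalence, input independence, linearity and analyticity are decidable for control systems with affine input and polynomial dynamics. We extend this theorem in two directions, keeping its assumptions of rational data and formal power series semantics.

First, we decide every *read-once identity*. This is a polynomial equation between outputs whose inputs are built from arbitrary segments by concatenation, time reversal and linear mixing of channels, with no segment used twice in the same input. The four properties above are instances. So is invariance under time reversal, whose decidability was left open. Second, we allow *two-way* systems, which alternate polynomial dynamics with time reversal and need not have a finite-dimensional realisation.

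Both extensions rest on a zeroness test for series defined by towers of left and right differential equations in the shuffle algebra. The test terminates, but we give no complexity bound. We also determine exactly which support restrictions preserve shuffle-finite series over $\mathbb Q$.

## I. Introduction

The local input-output behaviour of an input-affine system is encoded by a generating series in noncommuting variables [5]. Clemente [1, Theorem 1] used this encoding to decide four properties of *polynomial systems*

$$x'=\sum_{j=0}^m u_j\,p_j(x),\qquad y=q(x),\qquad x(0)\in\mathbb Q^k. \tag{1}$$

Here $u_0=1$ is the *clock*, and the polynomials $p_j,q$ have rational coefficients. We list these properties together with a fifth. Let $J\subseteq\{1,\dots,m\}$.

- **(P1) Equality.** Do two systems agree on every input?
- **(P2) Input independence.** Can the channels in $J$ be changed without affecting the output?
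- **(P3) Linearity.** Does the output depend linearly on the channels in $J$?
- **(P4) Analyticity.** Do the channels in $J$ enter the output only through a power series in their integrals?
- **(P5) Reversibility.** Is $y(t)$ unchanged when the input on $[0,t]$ is played backwards? Gray and Verriest introduced this symmetry [7]. Its decidability is left open in [1, §I-B].

Each property compares outputs on inputs assembled from a few arbitrary segments (Fig. 1). We write $u;v$ for $u$ followed by $v$, and $\tilde u$ for $u$ played backwards. The input $u_J$ keeps the channels in $J$ and sets the others, including the clock, to zero. We put $u_{\setminus J}=u-u_J$.

| property | identity |
|---|---|
| (P1) | $y_1(u)=y_2(u)$ |
| (P2) | $y(u)=y(u_{\setminus J})$ |
| (P3) | $y(u_{\setminus J}+2u_J)=2y(u)$ |
| (P4) | $y(u;v_J;z)=y(v_J;u;z)$ |
| (P5) | $y(\tilde u)=y(u)$ |

*Fig. 1. Semantic properties as identities.*

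A *term* is a concatenation of segments, each possibly reversed and multiplied by a rational matrix. It is *read-once* if no segment occurs in it twice. A *read-once identity* is a polynomial equation between outputs on read-once terms. Different terms may use the same segments, in different orders and directions. Further examples are

$$y(u;\tilde v;z)=y(u;v;z),\qquad y(u;v)+y(u;-\tilde v)=2\,y(u)\,y(v).$$

We also enlarge the class of systems. A *two-way polynomial system* has finitely many layers $x_1,\dots,x_s$, rational initial states, and equations

$$x_l'=\sum_{j=0}^m u_j\,p_{l,j}(x_1,\tilde x_1,\dots,x_{l-1},\tilde x_{l-1},x_l),\qquad y=q(x_1,\tilde x_1,\dots,x_s,\tilde x_s). \tag{2}$$

The polynomials again have rational coefficients, and $\tilde x_l(t)$ is the state of layer $l$ at time $t$ under the input $\sigma\mapsto u(t-\sigma)$. For example, if $\kappa$ is a component of a solution of a polynomial differential system with rational data, then $\int_0^t\kappa(\sigma)u_1(t-\sigma)\,d\sigma$ is a two-way output. Such a convolution need not have any finite-dimensional analytic realisation (Example 1).

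### A. Contributions

- **(C1)** We introduce *two-way shuffle-finite series* on several tapes. They include the generating series of (2), and are closed under the operations that build read-once identities.
- **(C2)** We decide zeroness for these series.
- **(C3)** For such a series $g$ on one tape, we decide $\operatorname{supp}(g)\subseteq L$ whenever the complement of $L$ is given as a finite union of products of commutative regular languages. In [1], $L$ itself must be commutative regular.

Our main result follows from (C1) and (C2).

**Theorem 1.** *Validity of read-once identities is decidable for two-way polynomial systems, all data being rational. In particular, (P1)–(P5) are decidable for these systems.*

Its technical core is the following.

**Theorem 2.** *Zeroness is decidable for two-way shuffle-finite series over $\mathbb Q$, on any number of tapes.*

The support queries in [1] rely on closure of shuffle-finite series under restriction to commutative regular languages [1, Theorem 2]. We find the exact extent of this closure property. It fails already for $a_0^*a_1$, so it does not give (C3).

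**Theorem 3.** *Let $L\subseteq\Sigma^*$. Shuffle-finite series over $\mathbb Q$ are closed under restriction to $L$ if and only if $L$ is a finite Boolean combination of languages $wK$, where $w\in\Sigma^*$ and either*

1. *$K$ is commutative regular, or*
2. *$K=\Gamma^*b_1\Gamma^*\cdots b_r\Gamma^*$, with $\Gamma\subseteq\Sigma$ and $b_1,\dots,b_r\in\Sigma\setminus\Gamma$.*

### B. Related works

Zeroness of shuffle-finite series was decided in [2] by an ideal chain argument in the style of Novikov and Yakovenko [14]. Closure under right derivatives, and decidability of commutativity, are from [3]. Equivalence and commutativity were later decided for a whole family of products [4]. In these works the series being compared are all defined by left derivatives. A reversed series is defined by right derivatives, and its left derivatives need not lie in a finitely generated algebra. Thus the ideal chain argument does not apply directly.

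Zero tests for solutions of algebraic differential equations in commuting variables go back to Denef and Lipshitz [10] and Shackell [11]; see also [12, 13]. We borrow two ideas from this literature: treating a tower one extension at a time, and locating the order of a solution with an indicial polynomial. Our additions are the two-sided noncommutative towers and the reduction to a single test input (Lemma 6).

The proof of Theorem 3 is in the appendix.

## II. Preliminaries

### A. Formal series

Fix $\Sigma=\{a_0,\dots,a_m\}$. The empty word is $\varepsilon$, and $w^R$ is the reversal of $w$. A *series on $n$ tapes* is a map $f:(\Sigma^*)^n\to\mathbb Q$, extended linearly to combinations of words. These series form a commutative algebra $S_n$ under the *shuffle product*

$$(fg)(w_1,\dots,w_n)=\sum f(w_1',\dots,w_n')\,g(w_1'',\dots,w_n'').$$

The sum ranges over all choices of a set of positions in each $w_i$. The chosen positions spell $w_i'$, and the remaining ones spell $w_i''$. Products and polynomials of series always refer to this product. We have $S_0=\mathbb Q$.

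The *restriction* $f|_L$ equals $f$ on $L$ and zero elsewhere. For $g\in S_1$, put $g^R(w)=g(w^R)$.

Each tape has a left and a right *end*. For an end $\theta$ of tape $i$ and a letter $a$, the *derivative* $\delta^\theta_af$ evaluates $f$ with $w_i$ replaced by $aw_i$ or $w_ia$, respectively. At a fixed left end we write $\delta_a$, and $\delta_w$ prepends the word $w$. The homomorphism $e_i:S_n\to S_{n-1}$ sets $w_i=\varepsilon$. We identify its range with the series in $S_n$ that vanish unless tape $i$ is empty.

Three facts follow from the definitions.

- Derivatives satisfy the Leibniz rule, and derivatives at different ends commute.
- The map $e_i$ commutes with every $e_j$ and with the derivatives on other tapes.
- If $\theta,\theta'$ are the two ends of tape $i$, then $e_i\delta_a^\theta=e_i\delta_a^{\theta'}$.

A series in $S_1$ is *shuffle finite* if some finitely generated subalgebra that is closed under left derivatives contains it. These are the generating series of the systems (1) [1, Theorem 3].

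### B. Analytic functionals

An *input* is a tuple $u\in\mathbb R[[t]]^{m+1}$ with $u_0=1$. Define

$$F_\varepsilon(u)=1,\qquad F_{a_jw}(u)=\int_0^t u_jF_w(u),\qquad F_g(u)=\sum_w g(w)F_w(u).$$

The sum is well defined because $t^{|w|}$ divides $F_w(u)$. These formulas also make sense when $u_0\neq1$. We write $[t^k]$ for the ordinary coefficient of $t^k$.

**Lemma 1** ([5, 7, 8]). *Let $f,g$ be one-tape series, possibly with real coefficients.*

1. *$F_{fg}=F_fF_g$ and $F_g(u)'=\sum_j u_jF_{\delta_{a_j}g}(u)$.*
2. *If $F_g(u)=0$ for every input $u$, then $g=0$.*
3. *The value of $F_g$ at time $t$ on $\sigma\mapsto u(t-\sigma)$ is $F_{g^R}(u)$.*

The formal version of item 2 is [8, Theorem 7]. Item 3 is proved word by word in [7, Lemma 3.2]. It passes from polynomial to formal inputs because each coefficient depends on finitely many coefficients of $u$.

For $h\in S_n$ and inputs $u^1,\dots,u^n$ with independent formal durations $t_1,\dots,t_n$, put

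$$F_h(u^1,\dots,u^n)=\sum_{w_1,\dots,w_n}h(w_1,\dots,w_n)\prod_iF_{w_i}(u^i)(t_i).$$

**Lemma 2.** *The map $h\mapsto F_h$ is an algebra homomorphism. If $h\ne0$, then $F_h$ is nonzero on some inputs with entries in $\mathbb Q[t]$. The algebra $S_n$ is an integral domain.*

*Proof.* Applying Lemma 1 to one tape at a time shows that the map is an injective homomorphism. Each coefficient of $F_h$ is a polynomial in finitely many coefficients of the inputs. A nonzero polynomial is nonzero at some rational point, which gives the second claim. Two nonzero polynomials are simultaneously nonzero at some point. Hence $f,g\ne0$ implies $F_{fg}=F_fF_g\ne0$. ∎

### C. Terms and identities

A *term* in the variables $u^1,\dots,u^n$ is an expression $\tau=L_1v_1;\dots;L_rv_r$. Each $L_k$ is a rational $(m+1)\times(m+1)$ matrix, and each $v_k$ is a variable $u^{i_k}$ or its reversal. The term is *read-once* if $i_1,\dots,i_r$ are distinct. The output on $\tau$ of a system with generating series $g$ is

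$$y(\tau)=\sum_{w_1,\dots,w_r}g(w_r\cdots w_1)\prod_kF_{w_k}(L_kv_k)(t_{i_k})\ \in\ \mathbb R[[t_1,\dots,t_n]], \tag{3}$$

where $F_w(L\tilde u)=F_{w^R}(Lu)$. This is Chen's formula for concatenated paths [9], which we take as the formal semantics. A matrix may also rescale the clock, or stop it to model an impulse.

An *identity* is an equation $\Phi(y_1(\tau_1),\dots,y_d(\tau_d))=0$, where $\Phi$ is a polynomial over $\mathbb Q$ and $y_1,\dots,y_d$ are outputs of given systems. It is *valid* if it holds for all inputs $u^1,\dots,u^n$. It is *read-once* if each $\tau_k$ is.

## III. Towers and two-way shuffle-finite series

A *tower of height $s$* on $n$ tapes is a sequence $X_1,\dots,X_s$ of finite tuples of series in $S_n$, called *layers*. Layer $l$ has an associated end $\theta_l$, on some tape $i_l$, and satisfies

$$\delta_a^{\theta_l}X_l=p_{l,a}(X_1,\dots,X_l)\quad(a\in\Sigma),\qquad e_{i_l}X_l=e_{i_l}\rho_l(X_1,\dots,X_{l-1}). \tag{4}$$

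Here $p_{l,a}$ and $\rho_l$ are tuples of polynomials over $\mathbb Q$. Any such finite data determine a unique tower. Its coefficients are computable by induction on $l$ and then on the length of the word on tape $i_l$.

A series is *two-way shuffle finite* if it is a polynomial over $\mathbb Q$ in the entries of a tower. Algorithms receive this polynomial and the equations (4). Shuffle-finite series correspond to one tape and one layer, at the left end.

**Lemma 3.** *The generating series of two-way polynomial systems are, effectively, the two-way shuffle-finite series on one tape.*

*Proof.* Given (2), define $X_l$ by $X_l(\varepsilon)=x_l(0)$ and

$$\delta_{a_j}X_l=p_{l,j}(X_1,X_1^R,\dots,X_{l-1},X_{l-1}^R,X_l).$$

Lemma 1 and uniqueness of formal solutions give, by induction, $x_l=F_{X_l}(u)$ and $\tilde x_l=F_{X_l^R}(u)$. Reversal is an algebra automorphism that exchanges the two ends. Hence $X_1,X_1^R,\dots,X_s,X_s^R$ is a tower.

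Conversely, take a one-tape tower and replace each layer at the right end by its reversal. The resulting equations have the displayed form. ∎

The next lemma drives the induction in Theorem 2. Its first part extends the closure under right derivatives from [3] and keeps track of the height.

**Lemma 4.** *Given a tower $X$ of height $s$ on $n$ tapes, one can compute:*

1. *for each end $\theta$ and letter $b$, a tower of height $s$ in whose entries both $X$ and $\delta_b^\theta X$ are polynomials;*
2. *for each tape $i$, a tower on $n-1$ tapes in whose entries $e_iX$ is polynomial.*

*Proof.* (1) Put $Y_l=\delta^\theta_bX_l$ and proceed by increasing $l$. If $\theta_l=\theta$, then $Y_l=p_{l,b}(X_1,\dots,X_l)$. We keep the layer and use this expression for $Y_l$.

Otherwise, replace the layer by $(X_l,Y_l)$. We have

$$\delta_a^{\theta_l}Y_l=\delta_b^\theta\,p_{l,a}(X_1,\dots,X_l),$$

which is a polynomial in $X_1,Y_1,\dots,X_l,Y_l$ by the Leibniz rule. It remains to give the initial condition. If $\theta$ is not on tape $i_l$, then

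$$e_{i_l}Y_l=e_{i_l}\delta_b^\theta\rho_l(X_1,\dots,X_{l-1}).$$

If $\theta$ is the other end of tape $i_l$, then

$$e_{i_l}Y_l=e_{i_l}\delta_b^{\theta_l}X_l=e_{i_l}\,p_{l,b}\big(X_1,\dots,X_{l-1},\rho_l(X_1,\dots,X_{l-1})\big).$$

Both are images under $e_{i_l}$ of polynomials in the lower layers of the new tower.

(2) If $i_l\ne i$, then $e_iX_l$ satisfies the equations (4) with $e_iX$ in place of $X$. If $i_l=i$, then $e_iX_l=\rho_l(e_iX_1,\dots,e_iX_{l-1})$, and we eliminate this layer by substitution. ∎

For a rational matrix $L$, let $\lambda_L$ be the substitution $a_j\mapsto\sum_kL_{kj}a_k$, applied letter by letter. Multilinearity of iterated integrals gives $F_g(Lu)=F_{g\circ\lambda_L}(u)$.

**Lemma 5.** *Two-way shuffle-finite series are effectively closed under:*

1. *linear combinations over $\mathbb Q$ and products;*
2. *adding an empty tape, permuting tapes, reversing one tape, and applying $\lambda_L$ to one tape;*
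3. *splitting, which sends $g\in S_1$ to $(w_1,\dots,w_n)\mapsto g(w_1\cdots w_n)$;*
4. *restriction to $K_1\times\dots\times K_n$, where each $K_i$ is commutative regular.*

*Proof.* (1) Stack the towers.

(2) Each operation is an algebra homomorphism, which we apply to (4). The first three only rename ends. The last replaces $p_{l,a_j}$ by $\sum_kL_{kj}p_{l,a_k}$ in the layers on the affected tape. The height is unchanged.

(3) For an interval $[i,j]$ of tapes, let $f^{[i,j]}$ have value $f(w_i\cdots w_j)$ if all other tapes are empty, and zero otherwise. For an empty interval this is the constant $f(\varepsilon)$. The map $f\mapsto f^{[i,j]}$ is a homomorphism, since choosing positions in a concatenation amounts to choosing them in each factor. A layer $X_l$ at the left end therefore satisfies

$$\delta_a^{\theta}X_l^{[i,j]}=p_{l,a}\big(X_1^{[i,j]},\dots,X_l^{[i,j]}\big),\qquad e_iX_l^{[i,j]}=e_iX_l^{[i+1,j]},$$

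where $\theta$ is the left end of tape $i$. A layer at the right end satisfies the symmetric equations on tape $j$. Ordering the tuples $X_l^{[i,j]}$ by interval length, and then by $l$, gives a tower.

(4) We adapt the construction of [1, Theorem 2]. The set $K_1\times\dots\times K_n$ is a union of fibres of a homomorphism $\eta$ to a finite commutative monoid $M$, namely the product of the syntactic monoids. For a tuple of words $w$, put $f^\eta(w)=f(w)\eta(w)\in\mathbb Q[M]$. Commutativity of $M$ gives $(fg)^\eta=f^\eta g^\eta$. Also $e_i(f^\eta)=(e_if)^\eta$, and for an end $\theta$ of tape $i$,

$$\delta^\theta_a(f^\eta)=\eta_i(a)\,(\delta^\theta_af)^\eta,$$

where $\eta_i(a)$ is the image of the letter $a$ on tape $i$. Thus the $X_l^\eta$ satisfy (4) with $p_{l,a}$ multiplied by $\eta_{i_l}(a)$. Their coordinates in the basis $M$ form a tower over $\mathbb Q$. The desired restriction is a sum of coordinates of $f^\eta$, and these are polynomials in that tower. ∎

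A shuffle-finite series $g$ has *finite Lie rank*: the series $w\mapsto g(wP)$, for Lie polynomials $P$, span a finite-dimensional space. The same holds for the generating series of every finite-dimensional analytic input-affine system [6].

**Example 1.** The convolution $\int_0^t(1-\sigma)^{-2}u_1(t-\sigma)\,d\sigma$ is a two-way output. Its generating series is

$$g=\sum_{k\ge0}(k+1)!\;a_0^ka_1.$$

As in [7, Theorem 4.2], consider the brackets $P_0=a_1$ and $P_{d+1}=[a_0,P_d]$. Then $g(a_0^kP_d)=(k+d+1)!$. After division by $k!$, these are polynomials in $k$ of distinct degrees. So $g$ has infinite Lie rank.

The series $g^R$ is shuffle finite. So is $X=\sum_w|w|!\,w$, which satisfies $\delta_aX=X^2$, and $g=X|_{a_0^*a_1}$. Thus shuffle-finite series are closed neither under reversal nor under restriction to $a_0^*a_1$.

## IV. Decision problems for two-way shuffle-finite series

### A. Equality and zeroness problems

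We place the given series in a linear differential system, possibly singular, and then test that system on one well-chosen input.

Fix a tape $i$ and write $\delta_a$ for its left derivatives. For an input $u$ with entries in $\mathbb Q[t]$, define

$$E_u:S_n\to S_{n-1}[[t]],\qquad E_u(g)=\sum_wF_w(u)\;e_i\delta_wg.$$

This feeds $u$ to tape $i$ and leaves the other tapes alone. By Lemma 1, $E_u$ is a homomorphism, and

$$E_u(g)'=\sum_ju_jE_u(\delta_{a_j}g),\qquad [t^0]E_u(g)=e_ig. \tag{5}$$

**Lemma 6** (One input suffices). *Let $c\in S_n$, $Y\in S_n^r$ and $M_a\in S_n^{r\times r}$ satisfy $c\,\delta_aY=M_aY$ for all $a\in\Sigma$. If $E_u(c)\ne0$ and $E_u(Y)=0$, then $Y=0$.*

*Proof.* Let $I$ be the ideal of $S_n$ generated by the entries of $Y$, and put

$$I'=\{g\in S_n: c^kg\in I\text{ for some }k\ge0\}.$$

The equations for $Y$ and the Leibniz rule give $c\,\delta_aI\subseteq I$. If $c^kg\in I$, then

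$$c^{k+1}\delta_ag=c\,\delta_a(c^kg)-k(\delta_ac)\,c^kg\in I.$$

Hence $I'$ is closed under every $\delta_a$.

The homomorphism $E_u$ vanishes on $I$. Since $S_{n-1}[[t]]$ is a domain and $E_u(c)\ne0$, it also vanishes on $I'$. By (5), so does $e_i$. For $g\in I'$ we conclude that $e_i\delta_wg=0$ for every word $w$, which means $g=0$. The entries of $Y$ belong to $I'$. ∎

Call a field $K\supseteq\mathbb Q$ *effective* if its operations and equality are computable, and if for each nonzero polynomial over $K$ one can compute a finite set containing its integer roots. A Laurent series over $K$ is *computable* if we have a lower bound on its order and an algorithm for its coefficients.

Computable series are effectively closed under sums, products, differentiation, and inversion of nonzero elements. Nonzeroness is semidecidable, by inspecting the coefficients in turn. The next lemma is a form of the classical indicial argument. It needs no zero test for the entries of the matrix.

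**Lemma 7.** *Let $K$ be effective. Given computable $H\in K((t))^{r\times r}$ and $y\in K((t))^r$ with $y'=Hy$, one can decide whether $y=0$.*

*Proof.* For a row vector $v$, put $v_0=v$ and $v_{j+1}=v_j'+v_jH$, so that $(vy)^{(j)}=v_jy$. The cyclic vector theorem [15] states that over a differential field of characteristic zero containing $t$ with $t'=1$, some $v$ satisfies

$$\det(v_0,\dots,v_{r-1})\ne0. \tag{6}$$

The determinant is $t$-adically continuous in $v$, so we may take the entries of $v$ to be Laurent polynomials. It is then a nonzero polynomial in their finitely many coefficients, so we may take those coefficients to be rational. We find such a $v$ by running the semidecision procedure for (6) in parallel over all $v\in\mathbb Q[t,t^{-1}]^r$.

Put $z=vy$. By (6), $y=0$ if and only if $z=0$. Cramer's rule expresses $v_r$ in terms of $v_0,\dots,v_{r-1}$. This yields computable series $b_j$ with

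$$\sum_{j=0}^rb_jz^{(j)}=0,\qquad b_r=1. \tag{7}$$

Let $\mu=\min\{k-j:[t^k]b_j\ne0\}$. Since $\mu\le-r$ and the orders of the $b_j$ have known lower bounds, finitely many coefficient tests determine $\mu$. The polynomial

$$\chi(\nu)=\sum_{j=0}^r\big([t^{\mu+j}]b_j\big)\,\nu(\nu-1)\cdots(\nu-j+1)$$

is nonzero, because the falling factorials have distinct degrees. If $z\ne0$ has order $\nu$, the coefficient of $t^{\nu+\mu}$ in (7) is $\chi(\nu)\,[t^\nu]z$. Hence $\chi(\nu)=0$. It therefore suffices to test $[t^\nu]z=0$ for $\nu$ in a finite set containing the integer roots of $\chi$. ∎

**Proof of Theorem 2.** Let $f$ be a polynomial in a tower $X_1,\dots,X_s$ on $n$ tapes. We recurse on $(n,s)$ in lexicographic order. If $s=0$, in particular if $n=0$, then $f$ is a rational constant. Otherwise let $i=i_s$. After reversing tape $i$ if necessary, $\theta_s$ is its left end.

*Step 1: the lower layers.* Let $R\subseteq S_n$ be the $\mathbb Q$-algebra generated by the entries of all $\delta_wX_l$ with $l<s$ and $w\in\Sigma^*$. It is a domain closed under the $\delta_a$, though it need not be finitely generated. Each element of $R$ involves finitely many derivatives. Repeated use of Lemma 4(1) therefore presents it by a tower of height $s-1$. By induction, equality in $R$ is decidable.

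*Step 2: a linear system.* Let $Z$ be a tuple of indeterminates of the same length as $X_s$. Extend $\delta_a$ from $R$ to a derivation $D_a$ of $R[Z]$ by

$$D_aZ=p_{s,a}(X_1,\dots,X_{s-1},Z).$$

The substitution $Z\mapsto X_s$ is a homomorphism $R[Z]\to S_n$ that carries $D_a$ to $\delta_a$. Write $f=\varphi(X_s)$ with $\varphi\in R[Z]$.

The ring $\operatorname{Frac}(R)[Z]$ is Noetherian. So the ideal generated by $\varphi$ and all its iterated derivatives under the $D_a$ is generated by finitely many of them. Collect these, with $\varphi$ first, in a column vector $\Psi$. Clearing denominators gives $c\in R\setminus\{0\}$ and matrices $N_a$ over $R[Z]$ such that

$$c\,D_a\Psi=N_a\Psi\qquad(a\in\Sigma).$$

Step 1 lets us check these conditions, so we find $\Psi$, $c$ and the $N_a$ by enumeration. Put $Y=\Psi(X_s)$ and $M_a=N_a(X_s)$. Then $c\,\delta_aY=M_aY$. The entries of $Y$ are $f$ and some of its derivatives, so $f=0$ if and only if $Y=0$.

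*Step 3: the other tapes.* Let $A$ be the domain of two-way shuffle-finite series on the remaining $n-1$ tapes, and let $K=\operatorname{Frac}(A)$. Equality in $K$ is decidable by induction.

Given a nonzero polynomial over $K$, clear its denominators and search for a tuple of words on which some coefficient is nonzero. Evaluating all coefficients on that tuple gives a nonzero polynomial over $\mathbb Q$. It vanishes at every integer root of the original polynomial. Thus $K$ is effective.

For a two-way shuffle-finite $g\in S_n$ and an input $u$ with entries in $\mathbb Q[t]$,

$$[t^k]E_u(g)=\sum_{|w|\le k}\big([t^k]F_w(u)\big)\,e_i\delta_wg.$$

By Lemma 4, this is a computable element of $A$. Hence $E_u(g)$ is a computable series over $K$.

*Step 4: the test input.* Since $c\ne0$, fixing suitable words on the other tapes gives a nonzero one-tape series. By Lemma 2, some input $u$ with entries in $\mathbb Q[t]$ has $E_u(c)\ne0$. We find one by enumerating pairs $(u,k)$ and testing $[t^k]E_u(c)$.

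By Lemma 6, $Y=0$ if and only if $y=E_u(Y)$ is zero. By (5),

$$y'=Hy,\qquad H=E_u(c)^{-1}\sum_ju_jE_u(M_{a_j}).$$

Both $y$ and $H$ are computable over $K$, so Lemma 7 decides whether $y=0$.

Every search above succeeds. Every recursive call has either fewer tapes, or the same number of tapes and smaller height. The algorithm therefore terminates. ∎

Equality reduces to zeroness by subtraction.

### B. Regular support inclusion problem

**Theorem 4.** *Let $g$ be a two-way shuffle-finite series on one tape. Suppose that $\Sigma^*\setminus L$ is given as a finite union of products $K_1\cdots K_n$ of commutative regular languages. Then $\operatorname{supp}(g)\subseteq L$ is decidable.*

*Proof.* We must check that $g$ vanishes on each product $K_1\cdots K_n$. Split $g$ onto $n$ tapes and restrict it to $K_1\times\dots\times K_n$, using Lemma 5. The result is zero exactly when $g$ vanishes on the product. Apply Theorem 2. ∎

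Single letters and $\Sigma^*$ are commutative regular languages. So Theorem 4 covers, for instance, every language defined by finitely many forbidden factors or scattered subwords.

### C. Reversibility and commutativity problems

A series $g\in S_1$ is *reversible* if $g=g^R$. It is *commutative in* $\Gamma\subseteq\Sigma$ if moving letters of $\Gamma$ within a word does not change its coefficient.

**Theorem 5.** *Reversibility and commutativity in a given subalphabet are decidable for two-way shuffle-finite series on one tape.*

*Proof.* Reversibility is zeroness of $g-g^R$. Commutativity in $\Gamma$ is equivalent to

$$g(w_1w_2w_3)=g(w_1w_3w_2)\qquad(w_1,w_3\in\Sigma^*,\ w_2\in\Gamma^*). \tag{8}$$

Indeed, (8) is necessary. It is also sufficient, since it lets us move any letter of $\Gamma$ to the end of the word, and from there to any position. By Lemma 5, both conditions are instances of Theorem 2. ∎

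*Remark.* The proof of [1, Theorem 6] tests instead that left derivatives by letters of $\Gamma$ commute on $g$ and agree on $g$ with the corresponding right derivatives. For $\Gamma\ne\Sigma$ this is not sufficient: the single word $a_0a_1a_0$ passes the test for $\Gamma=\{a_1\}$. Condition (8) repairs that step.

## V. Formal analysis of two-way polynomial systems

We now prove Theorem 1.

### A. Read-once identities

Let $g$ be the generating series of a two-way polynomial system. It is two-way shuffle finite by Lemma 3. Given a read-once term $\tau=L_1v_1;\dots;L_rv_r$, construct $h\in S_n$ as follows.

1. Split $g$ and permute the tapes to obtain $(w_1,\dots,w_r)\mapsto g(w_r\cdots w_1)$.
2. Apply $\lambda_{L_k}$ to tape $k$, and reverse that tape if $v_k$ is reversed.
3. Rename tape $k$ to $i_k$, and add empty tapes for the unused variables.

The last step is possible because the $i_k$ are distinct. By Lemma 5, $h$ is effectively two-way shuffle finite. By (3), $y(\tau)=F_h(u^1,\dots,u^n)$.

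For an identity $\Phi(y_1(\tau_1),\dots,y_d(\tau_d))=0$, construct $h_1,\dots,h_d$ in this way. By Lemma 2, its left side equals $F_{\Phi(h_1,\dots,h_d)}$, and the identity is valid exactly when $\Phi(h_1,\dots,h_d)=0$. Theorem 2 decides this.

### B. Equivalence, independence, linearity, analyticity and reversibility

It remains to justify Fig. 1. Let $\Sigma_J=\{a_j:j\in J\}$, and let $|w|_J$ count the letters of $\Sigma_J$ in $w$. We use three characterisations, valid for every series $g$ [1, Lemmas 6–8], [5]:

- $F_g$ is independent of the inputs $J$ if and only if $|w|_J=0$ on the support of $g$.
- $F_g$ is linear in the inputs $J$ if and only if $|w|_J=1$ on the support of $g$.
- $F_g$ is analytic in the inputs $J$ if and only if $g$ is commutative in $\Sigma_J$.

By §V-A, the identity for (P2) says that $g(w)=0$ whenever $|w|_J>0$. The term in (P3) is a single segment multiplied by a diagonal matrix, and the identity says that $(2^{|w|_J}-2)\,g(w)=0$ for all $w$. The identity for (P4) is (8) with $\Gamma=\Sigma_J$. These are the three conditions above.

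The identities for (P1) and (P5) are the definitions of those properties. By Lemma 1, (P5) is also equivalent to $g=g^R$. This completes the proof of Theorem 1. ∎

## VI. Future directions

Our algorithm uses unbounded searches, and we have no analogue of the elementary complexity bound in [2]. We also leave open support inclusion for arbitrary regular languages, and the bilinear immersion problem of [1].

We do not know whether the read-once condition can be dropped. Doing so would decide the centre problem for Abel equations

$$dx/d\sigma=A(\sigma)x^2+B(\sigma)x^3,\qquad A,B\in\mathbb Q[\sigma],$$

which asks whether $x(1)=x(0)$ for all small $x(0)$. We know of no algorithm for that problem.

For the reduction, let $d$ bound the degrees of $A$ and $B$. Take a driftless polynomial system with state $(\alpha,\beta,v)$, initial state $(0,0,1)$ and output $v-1$. Channel 1 drives $\alpha'=1$. Channel 2 drives

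$$\beta'=1,\qquad v'=\alpha^dA(\beta/\alpha)\,v^2+\alpha^{2d+1}B(\beta/\alpha)\,v^3.$$

Applying channel 1 for time $t$ and then channel 2 for the same time is a term $L_1u;L_2u$. During the second phase, $x(\sigma)=t^{d+1}v(t\sigma)$ solves the Abel equation with $x(0)=t^{d+1}$. The return map is analytic, so $y(L_1u;L_2u)=0$ is valid exactly when the equation has a centre.

## Appendix: Proof of Theorem 3

Call a language *admissible* if restriction to it preserves shuffle-finite series over $\mathbb Q$. All series below have one tape, and all derivatives are left derivatives.

**Sufficiency.** Admissible languages form a Boolean algebra, because

$$f|_{\Sigma^*\setminus L}=f-f|_L,\qquad f|_{L\cap L'}=(f|_L)|_{L'}.$$

If $K$ is admissible, so is $aK$. Indeed, the derivative of $f|_{aK}$ by $a$ is $(\delta_af)|_K$, and its other derivatives vanish. Commutative regular languages are admissible by [1, Theorem 2]. It remains to treat the languages in item 2.

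Fix $\Gamma$, and let $\pi$ erase the letters of $\Gamma$. For $v\in(\Sigma\setminus\Gamma)^*$, write $g_v$ for the restriction of $g$ to $\pi^{-1}(v)$. Let $f$ lie in an algebra $\mathbb Q[X]$ that is closed under derivatives, where $X$ is a finite tuple. We show that $f_v$ is shuffle finite.

Put $X^0=X|_{\Gamma^*}$ and $X^+=X-X^0$. Restriction to $\Gamma^*$ is a homomorphism. It commutes with $\delta_a$ for $a\in\Gamma$, and $\delta_aX^0=0$ for the other letters. So $B=\mathbb Q[X^0,X^+]$ is closed under derivatives.

Let $C$ be generated by $X^0$ and the finitely many series $\mu_{v'}$, where $v'$ is a suffix of $v$ and $\mu$ is a monomial in $X^+$ of degree at most $|v|$. Monomials of larger degree have $\mu_{v'}=0$, since each factor contributes a letter outside $\Gamma$. Also $(h\mu)_{v'}=h\,\mu_{v'}$ for $h\in\mathbb Q[X^0]$. Hence $g_{v'}\in C$ for all $g\in B$ and all suffixes $v'$ of $v$. Finally,

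$$\delta_a(g_{v'})=\begin{cases}(\delta_ag)_{v'}&\text{if }a\in\Gamma,\\ (\delta_ag)_{v''}&\text{if }v'=av'',\\ 0&\text{otherwise.}\end{cases}$$

Thus $C$ is finitely generated, is closed under derivatives, and contains $f_v$.

**Necessity.** Let $L$ be admissible, and write $\mathbf 1_L$ for its characteristic series.

*Claim 1. The language $L$ is regular.*

*Proof of the claim.* The series $\mathbf 1_{\Sigma^*}$ is shuffle finite, so $\mathbf 1_L$ is too. Subtracting constant terms from the generators, we can write $\mathbf 1_L(w)=(\Delta_wq)(0)$. Here $q\in\mathbb Q[Z_1,\dots,Z_k]$, each $\Delta_a$ is a derivation, and $\Delta_{wa}=\Delta_a\Delta_w$.

Choose a prime $p$ dividing no denominator in these data. Every derivation of $\mathbb F_p[Z]$ preserves the ideal $(Z_1^p,\dots,Z_k^p)$. A finite automaton can therefore maintain $\Delta_wq$ in the quotient by this ideal. Its constant term determines $\mathbf 1_L(w)\in\{0,1\}$. ∎

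Let $\mathcal Q$ be the set of quotients $w^{-1}L$ that arise from infinitely many words $w$. It is finite and closed under left quotients. It contains $w^{-1}L$ for all sufficiently long $w$. Let $V$ be the complex span of the series $\mathbf 1_Q$ with $Q\in\mathcal Q$.

*Claim 2. The operators $\delta_a$ generate a nilpotent Lie algebra on $V$.*

*Proof of the claim.* By Example 1 and admissibility, $g=\sum_{w\in L}|w|!\,w$ is shuffle finite, so it has finite Lie rank. If $w^{-1}L=Q$ and $P$ is a homogeneous Lie polynomial of degree $d$, then

$$g(wP)=(|w|+d)!\;\mathbf 1_Q(P).$$

For $Q\in\mathcal Q$, the lengths of such words $w$ form an infinite set. On that set the functions $k\mapsto(k+d)!$, for distinct $d$, are linearly independent. Hence there is $d_0$ such that $\mathbf 1_Q(P)=0$ for all $Q\in\mathcal Q$ and all homogeneous Lie polynomials $P$ of degree at least $d_0$.

The identity

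$$\mathbf 1_Q(Pav)=\mathbf 1_{a^{-1}Q}(Pv)+\mathbf 1_Q([P,a]v)$$

now gives $\mathbf 1_Q(Pv)=0$ for all such $Q,P$ and all words $v$, by induction on $|v|$. Thus all iterated commutators of the $\delta_a$ of length at least $d_0$ vanish on $V$. ∎

A finite-dimensional complex representation of a nilpotent Lie algebra is a direct sum of invariant subspaces, each with a basis in which every operator is upper triangular with a single eigenvalue [16, Ch. II]. Consider one such summand of $V$. Let $\zeta_a$ be the eigenvalue of $\delta_a$ on it, put $\Gamma=\{a:\zeta_a\ne0\}$, and let $\pi$ erase $\Gamma$.

Each $\delta_a$ maps the finite spanning set $\{\mathbf 1_Q\}$ into itself, so it has finitely many distinct powers. For $a\in\Gamma$, it therefore has finite order on the summand. It is then the scalar $\zeta_a$, which is a root of unity. The other letters act by strictly upper triangular matrices. Every $h$ in the summand thus satisfies

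$$h(w)=h(\pi(w))\prod_{a\in\Gamma}\zeta_a^{|w|_a},\qquad h(w)=0\ \text{ if }\ |\pi(w)|\ge\dim V,$$

where $|w|_a$ counts the occurrences of $a$.

So $h(w)$ is determined by the letter counts of $w$ modulo a fixed integer, together with its membership in finitely many languages $\pi^{-1}(v)$. Each $\mathbf 1_Q$ is a finite sum of such series. Hence each $Q\in\mathcal Q$ is a Boolean combination of languages of types 1 and 2.

Finally, $L$ is a finite union of singletons $w\{\varepsilon\}$ and languages $wQ$ with $Q\in\mathcal Q$. Prefixing by $w$ commutes with unions and intersections, and $w(\Sigma^*\setminus K)=w\Sigma^*\setminus wK$. Therefore $L$ has the stated form. ∎
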